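\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Rs}{\mathcal R}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{How Many LATEs Can a Multi-Arm RCT Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which models of costly deviation let a conventional \(K\)-arm experiment identify margin-specific effects. We consider every model that leaves the overall size of deviation costs unrestricted and tolerates small perturbations of benefits. In any such model, the pairs of arms with an identified complier effect form a forest, so there are at most \(K-1\) of them, and benefits must be concave along this forest. Every tree is attained by concave benefits and additive costs. If any group containing the full compliers is acceptable, the maximum number of identified margins is \((2\sqrt2/3)K^{3/2}+O(K)\). When no deviation costs exactly as much as a two-step detour, the identified margins connect all arms if and only if subjects share a favorite and deviate only to it. This gives a converse to the design of \citet{kaji}.
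\end{abstract}

\section{Introduction}

A randomized controlled trial (RCT) with \(K\) arms offers \(K(K-1)/2\) comparisons between treatments, or \emph{margins}. Perfect compliance delivers all of them. When subjects switch arms, each comparison needs a group whose mean outcome can be recovered under both treatments. With two arms, monotonicity supplies such a group, the compliers, and their local average treatment effect (LATE) is identified \citep{ia}.

With more arms, there may be no such group for any margin. \citet[Theorem~2]{kaji} proves this even when several extensions of monotonicity are imposed together. He derives these extensions from a model in which a subject compares the benefit of each treatment with the cost of leaving her assignment. He then restores identification by eliciting each subject's favorite arm and confining her deviations to it. Yet some restrictions do work without a survey. One-sided noncompliance identifies the \(K-1\) LATEs against the control. So does extended monotonicity, which adds subjects who take one fixed arm under every assignment \citep{bcg}.

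We ask how far such examples can go. Over all restrictions on benefits and costs, which sets of margins can be identified together? We confine attention to \emph{regular} models, which place no restriction on the overall size of costs and do not rely on exact equalities among benefits. Theorem~\ref{thm:forest} shows that the margins with an identified LATE never contain a cycle. It also shows that benefits must be concave along any two of them that share an arm. Theorem~\ref{thm:tree} attains every tree, using concave benefits and costs that add up along its paths. Extended monotonicity is the case of a star. The case of a path covers dose experiments with diminishing returns and linear switching costs.

A researcher might settle for groups other than the compliers. Does this buy more comparisons? It does, but only a vanishing fraction of them, provided that the groups include the subjects who comply with every assignment. Theorem~\ref{thm:count} finds the rate \(K^{3/2}\) and its exact constant. Table~\ref{tab:summary} collects the counts.

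\begin{table}[t]
\centering
\caption{Largest number of identified margins over all regular models.}\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Groups allowed & Number of margins & Result\\
\midrule
Compliers with the two arms & \(K-1\) & Theorems~\ref{thm:forest} and~\ref{thm:tree}\\
Any group including full compliers & \(\frac{2\sqrt2}{3}K^{3/2}+O(K)\) & Theorem~\ref{thm:count}\\
Any group & Order \(K^2\) & Remark~\ref{rem:quadratic}\\
\bottomrule
\end{tabular}
\end{table}

Finally, is the favorite essential to Kaji's design? Under the cost structures that he uses for ordered and stable compliance, it is. Theorem~\ref{thm:favorite} shows that a stratum described by a regular model can then link all arms by identified comparisons only if its subjects have the same favorite and deviate nowhere else.

The closest work besides \citet{kaji} gives identification criteria for a specified set of compliance types. \citet{goff} shows that group weights must lie in two row spaces, and enumerates the identifying sets by computer for binary and ternary instruments and treatments. \citet{nps} give criteria for more general models. We take the row-space criterion as our starting point and solve the resulting extremal problem for every \(K\). Our device of differencing the criterion along a sequence of types adapts the proof of \citet[Lemma~1]{kaji}. The sequence we use is traced out by lowering one subject's costs.

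Another line of work asks when particular estimators have a causal interpretation. \citet{bcg} and \citet{klm} compare treatments with a common reference, and \citet{nos} extend this approach to clusters of treatments. \citet{bs} study two-stage least squares with unordered and ordered treatments. Our star and path correspond to coding treatments against a reference and by increments, and we do not claim these two compliance patterns as new. Our contribution is to show that trees exhaust the possibilities for LATEs whatever the estimator, to find the preferences they require, and to determine what other groups can add.

The results have a parallel in social choice. Single-peakedness on a tree avoids the nonexistence of a majority winner \citep{demange}, and a weak form of it is necessary for well-behaved strategy-proof rules on rich domains \citep{css}. We borrow from that literature the idea of deriving a domain restriction from a possibility, but use none of its theorems.

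Our scope is point identification, with unrestricted outcomes and one assignment per arm. Regularity is a substantive condition: our bounds need not hold if the researcher knows that costs are large relative to benefits.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:limits} gives the forest theorem, and Section~\ref{sec:trees} its converse. Section~\ref{sec:groups} turns to other groups and Section~\ref{sec:design} to design. Proofs are collected in the appendices.

\section{Choice models and identified margins}\label{sec:setup}

Let \(\K=\{1,\ldots,K\}\) with \(K\ge3\). A subject has potential outcomes \(Y_1,\ldots,Y_K\) and a \emph{profile} \((B,C)\) of benefits and deviation costs. Following \citet{kaji}, her treatment under assignment \(z\) is
\begin{equation}\label{eq:choice}
R(z)\in\operatorname*{arg\,max}_{d\in\K}\ B_d-C_{zd},
\qquad 0=C_{zz}<C_{zd}<\infty\quad(d\ne z).
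\end{equation}
The function \(R\) is her \emph{type}, and \(A_d(R)=\{z:R(z)=d\}\) is the \emph{basin} of treatment \(d\). She is a \emph{complier} for the margin \(\{t,s\}\) if \(R(t)=t\) and \(R(s)=s\). She is a \emph{full complier} if \(R\) is the identity \(I\). A \emph{favorite} is an arm with the highest benefit.

\subsection{Regular models}

A \emph{model} is a nonempty set \(\M\) of profiles.

\begin{definition}[Regular model]
A model \(\M\) is \emph{regular} if \((B,C)\in\M\) implies that \((B,\kappa C)\in\M\) for every \(\kappa>0\), and that \((B',C)\in\M\) for every \(B'\) in some neighborhood of \(B\).
\end{definition}

A regular model may restrict relative costs in any way, including by exact equalities. It may also restrict benefits by strict inequalities. Kaji's unrestricted model is regular, as are his models of ordered and stable compliance. They remain regular when we condition on a unique favorite.

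Let \(\M^\circ\) consist of the profiles in \(\M\) at which \eqref{eq:choice} has a unique solution for every \(z\), and let \(\Rs(\M)\) be the set of their types. Ties have probability zero whenever benefits have a density given costs.

\begin{assumption}[Conventional RCT]\label{ass:rct}
A population is any joint law of a profile in \(\M^\circ\) and integrable potential outcomes. Assignment \(Z\) is independent of both and has a fixed distribution with full support on \(\K\). The researcher observes \(Z\), \(D=R(Z)\), and \(Y=Y_D\).
\end{assumption}

This assumption is in force throughout.

\subsection{Groups and margin graphs}

A \emph{group} is a bounded measurable weight \(w:\M^\circ\to[0,\infty)\) that is not identically zero. Its effect on the margin \(\{t,s\}\) is
\[
\tau_w(t,s)=\frac{\E[w\,(Y_t-Y_s)]}{\E[w]}.
\]
The effect is \emph{identified} if it takes the same value in any two populations with \(\E[w]>0\) and the same law of \((Y,D,Z)\).

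\begin{definition}[Margin graphs]
Define two graphs on \(\K\). The pair \(\{t,s\}\) is an edge of \(G(\M)\) if \(\tau_w(t,s)\) is identified for some \(w\) that is positive exactly on the compliers for \(\{t,s\}\). It is an edge of \(H(\M)\) if \(\tau_w(t,s)\) is identified for some \(w\) that is positive on the full compliers.
\end{definition}

Thus \(G(\M)\) records the identified LATEs, allowing any positive reweighting of compliers, and \(G(\M)\subseteq H(\M)\).

The next criterion is known in essence \citep[Proposition~1 and Theorems~1--2]{goff}. We prove the version we need for completeness. For \(b\in\mathbb R^K\), write \(b(A)=\sum_{z\in A}b_z\), and let \(e_z\) be the \(z\)th unit vector.

\begin{lemma}[Alignment]\label{lem:align}
The effect \(\tau_w(t,s)\) is identified if and only if \(w\) depends only on the type and there are \(b,c\in\mathbb R^K\) with
\begin{equation}\label{eq:align}
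w(R)=b(A_t(R))=c(A_s(R))\qquad\text{for all }R\in\Rs(\M).
\end{equation}
\end{lemma}

Condition \eqref{eq:align} passes to subsets of types. Our bounds on \(G\) and \(H\) therefore also apply to any set of compliance types that contains the types of some regular model.

\section{Limits of a conventional experiment}\label{sec:limits}

\subsection{Lowering the cost of deviation}

Fix a profile \((B,C)\) and consider the profiles \((B,C/\theta)\) for \(\theta>0\). A regular model that contains one of them contains all of them. As \(\theta\) grows, the subject changes from a full complier into someone who always takes a favorite. The following notion describes the types along the way.

\begin{definition}[Cascade]
Fix a strict ranking of the arms. A \emph{move} from \(d\) to a higher-ranked arm \(d'\) changes a type by transferring a nonempty part of the basin of \(d\) to the basin of \(d'\). A \emph{cascade} is a sequence of types that starts at \(I\), proceeds by moves, and ends at a constant function.
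\end{definition}

Call \(B\) \emph{generic} for \(C\) if its coordinates are distinct and, at each \(\theta>0\), at most one pair of distinct arms \(\{d,d'\}\) satisfies \(\theta B_d-C_{zd}=\theta B_{d'}-C_{zd'}\) for some \(z\).

\begin{lemma}[Cascades and regular models]\label{lem:cascade}
\textup{(i)} For every \(C\), the generic \(B\) are dense. For generic \(B\), the types of the tie-free profiles \((B,C/\theta)\), listed by increasing \(\theta\), form a cascade for the ranking by benefit.
\textup{(ii)} For every cascade, there is a regular model whose types are exactly those of the cascade.
\end{lemma}

A move may involve many assignments, but it involves only two treatments. If these are not \(t\) and \(s\), one of the two basins in \eqref{eq:align} is untouched. Hence, when \(\tau_w(t,s)\) is identified,
\begin{equation}\label{eq:key}
\text{a move can change \(w\) only if it is a move between \(t\) and \(s\).}
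\end{equation}

\subsection{From cascades to forests}

Let \(\sigma_{xy}=(B_y-B_x)/C_{xy}\) be the gain per unit of cost from switching from \(x\) to \(y\).

\begin{definition}[Concavity on a forest]
A profile is \emph{concave} on a forest if, for any two distinct edges \(\{x,y\}\) and \(\{y,z\}\),
\begin{equation}\label{eq:concave}
\sigma_{yz}\ge0\quad\Longrightarrow\quad\sigma_{xy}>\sigma_{yz}.
\end{equation}
\end{definition}

With symmetric costs, this is ordinary strict concavity of benefits along every path, with costs as edge lengths.

\begin{theorem}[Identified LATEs form a forest]\label{thm:forest}
If \(\M\) is regular, then \(G(\M)\) is a forest, and every profile in \(\M\) is concave on it. In particular, at most \(K-1\) margins have an identified LATE.
\end{theorem}

To see why, suppose that \(G(\M)\) has a cycle. Lower the costs until the subject first refuses an arm \(t\) on it. She then leaves the complier groups of both edges of the cycle at \(t\). But she goes to just one arm, so \eqref{eq:key} permits only one of the two weights to change. Concavity follows because arms must be abandoned from the leaves inward.

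For example, no regular model identifies the LATEs on all four one-component margins of a \(2\times2\) factorial experiment. All four are identified if take-up of each component responds monotonically to its own offer alone, as in \citet{blackwell}. No regular model can therefore guarantee that behavior.

\section{Tree models}\label{sec:trees}

\subsection{Identification along a tree}

Let \(T\) be a tree with vertex set \(\K\). Costs are \emph{additive} on \(T\) if \(C_{zd}\) is the sum of the costs of the successive steps on the path from \(z\) to \(d\). The cost of a step may depend on its direction and on the subject. Let \(\M_T\) be the set of profiles that are concave on \(T\) and have additive costs. For a nonempty connected set \(U\subseteq\K\), let \(\pi_U(z)\) be the vertex of \(U\) nearest to \(z\) in \(T\).

\begin{theorem}[Every tree is attained]\label{thm:tree}
The model \(\M_T\) is regular, and its types are exactly the maps \(\pi_U\). For every edge \(\{t,s\}\) of \(T\) whose compliers have positive probability,
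\begin{equation}\label{eq:wald}
\E[Y_t-Y_s\mid R(t)=t,R(s)=s]
=\frac{\E[Y\mid Z=t]-\E[Y\mid Z=s]}{P(D=t\mid Z=t)-P(D=t\mid Z=s)}.
\end{equation}
No other margin-specific group effect is identified. Hence \(G(\M_T)=H(\M_T)=T\).
\end{theorem}

Each subject accepts a connected set of arms. When assigned elsewhere, she takes the nearest arm that she accepts. On a star centered at the control, the sets containing the center give one-sided noncompliance. The single leaves give the always-takers of extended monotonicity.

On the path \(1,\ldots,K\), the types are \(R(z)=\min\{\max\{z,\ell\},r\}\) for \(\ell\le r\). This is the band of inaction familiar from linear adjustment costs \citep{bb}. Subjects may have different favorite doses and deviate in both directions, and every dose increment still has its own LATE. Summing the numerators in \eqref{eq:wald} splits the average causal response of \citet{ai} into separately identified terms. Kaji's impossibility theorem does not apply because its collections contain types such as \((R(1),R(2),R(3))=(1,3,3)\). That subject takes the second step upward but declines the first, contrary to concavity.

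\subsection{The role of additive costs}

By Theorems~\ref{thm:forest} and~\ref{thm:tree}, a regular model with costs additive on \(T\) identifies the LATEs on \(T\) if and only if all its profiles are concave on \(T\). Additivity is in turn necessary if all concave benefits are allowed and a direct switch never costs more than a sequence of switches.

\begin{proposition}[Necessity of additivity]\label{prop:additive}
Let \(\M\) be regular with \(G(\M)=T\). Suppose \(C\) satisfies \(C_{xz}\le C_{xy}+C_{yz}\) for all \(x,y,z\), and \(\M\) contains every profile with cost matrix \(C\) that is concave on \(T\). Then \(C\) is additive on \(T\).
\end{proposition}

\subsection{Testable implications}

A proposed tree can be checked one edge at a time. Define the measures \(P_{zd}(\cdot)=P(Y\in\cdot\,,D=d\mid Z=z)\).

\begin{proposition}[Sharp testable implications]\label{prop:test}
A law of \((Y,D,Z)\) with integrable \(Y\) and the given assignment probabilities arises from a population in \(\M_T\) if and only if, for every ordered pair \((t,s)\) of neighbors in \(T\),
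\begin{equation}\label{eq:test}
P_{st}\le P_{tt}\qquad\text{and}\qquad P_{td}=P_{sd}\quad\text{for all }d\notin\{t,s\}.
\end{equation}
\end{proposition}

The inequalities are those of \citet{bp} and \citet{kitagawa}. For a single pair, \eqref{eq:test} appears as a necessary condition in \citet[Proposition~1]{nos}. The proposition shows that these conditions are jointly sufficient on a tree. \citet{bht} obtain sharp implications when each subject has one deviation destination, a property that \(\M_T\) has only if \(T\) is a star.

\section{Groups other than compliers}\label{sec:groups}

The forest theorem does not extend to \(H(\M)\). Table~\ref{tab:cycle} displays a five-arm cascade, which by Lemma~\ref{lem:cascade} is the set of types of a regular model. For each move, the types preceding it form a group with an identified effect on the corresponding margin. There are five such margins, including the triangle on arms \(3,4,5\). The group for \(\{3,4\}\) omits the type \((4,3,3,4,5)\), although that type complies with both arms.

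\begin{table}[t]
\centering
\caption{A five-arm cascade with five identified margins.}\label{tab:cycle}
\small
\begin{tabular}{cccc}
\toprule
Type & Next move \(t\to s\) & \(b\) & \(c\)\\
\midrule
\((1,2,3,4,5)\) & \(1\to2\) & \(e_1\) & \(e_2-e_1\)\\
\((2,2,3,4,5)\) & \(2\to3\) & \(e_2\) & \(e_3-e_2\)\\
\((3,3,3,4,5)\) & \(3\to4\) & \(e_1-e_2+e_3\) & \(e_4-e_1\)\\
\((4,3,3,4,5)\) & \(3\to5\) & \(e_3\) & \(e_5-e_3\)\\
\((4,5,5,4,5)\) & \(4\to5\) & \(e_4\) & \(e_5-e_4\)\\
\((5,5,5,5,5)\) & & &\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.9\textwidth}\footnotesize
\emph{Notes:} In each row, \(b\) and \(c\) satisfy \eqref{eq:align} with \(w=1\) on that row's type and the types above it, and \(w=0\) on the types below.
\end{minipage}
\end{table}

The next theorem determines how much can be gained in this way.

\begin{theorem}[The maximum number of margins]\label{thm:count}
For every regular model, \(H(\M)\) has fewer than \(\frac{2\sqrt2}{3}K^{3/2}\) edges. There are regular models for which it has \(\frac{2\sqrt2}{3}K^{3/2}-O(K)\) edges.
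\end{theorem}

The exponent comes from a budget. Rank the arms by one subject's benefits. Each identified margin requires some assignment to jump directly between its two arms as her costs fall. Assignments only travel upward, so their total travel is of order \(K^2\) at most. Using all jumps of length at most \(L\) gives about \(KL\) margins and needs travel of order \(KL^2\). Thus \(L\) is at most of order \(\sqrt K\).

The construction spends almost the whole budget. A pool of assignments climbs the ranking one arm at a time. At each arm it sends some members ahead individually, and it collects them again when it catches up. One member never leaves the pool and serves as the reference that makes \eqref{eq:align} hold for every jump.

\begin{remark}[Omitting full compliers]\label{rem:quadratic}
The requirement that groups include the full compliers cannot be dropped. Appendix~\ref{app:count} constructs a regular model with identified effects on \(\binom{\lfloor K/3\rfloor}{2}\) margins. Each of the groups used there consists of a single deviating type.
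\end{remark}

\section{Implications for experimental design}\label{sec:design}

The tree models rely on exact relations among costs. Call distinct arms \(x,y,z\) an \emph{additive triple} if \(C_{xz}=C_{xy}+C_{yz}\). A randomly perturbed cost matrix has none. Neither do the costs \(C_{zd}=C_d\ind{d\ne z}\) that Kaji uses for stable compliance.

The same is true of the strictly submodular costs that he uses for ordered compliance. These satisfy \(C_{ik}>C_{ij}+C_{jk}\) whenever \(j\) lies strictly between \(i\) and \(k\). This excludes an additive triple directly if \(y\) is the middle arm. If \(x\) or \(z\) is the middle arm, it gives \(C_{yz}>C_{xz}\) or \(C_{xy}>C_{xz}\).

\begin{theorem}[Necessity of a common favorite]\label{thm:favorite}
Let \(\M\) be regular, and suppose that none of its cost matrices has an additive triple.
\textup{(i)} Every edge of \(H(\M)\) contains every favorite of every profile in \(\M\).
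\textup{(ii)} The graph \(H(\M)\) is connected if and only if one arm \(f\) is the unique favorite of every profile and \(R(z)\in\{z,f\}\) for all \(z\) and all \(R\in\Rs(\M)\).
\end{theorem}

Now suppose that a pre-assignment covariate divides the subjects into strata, each described by a regular model, and that assignment is randomized within strata. Without additive triples, a stratum links all arms only if it reveals the favorite and deviations lead only to that arm. These are the two ingredients of Kaji's design: truthful reporting and compliance to stated preference.

We can also bound the number of strata needed for every margin to have an identified LATE in at least one of them. Theorem~\ref{thm:forest} requires at least \(K/2\) strata, whatever the costs. Without additive triples, choose one favorite from each stratum. By part~(i), these arms must meet every pair, so at least \(K-1\) strata are needed. The \(K\) possible answers to Kaji's survey are within one of this bound.

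\section{Conclusion}

In a regular choice model, a conventional experiment identifies LATEs on at most a tree of comparisons. Any tree is possible, but benefits must be concave along it. Admitting other groups that include the full compliers raises the number of comparisons to order \(K^{3/2}\) and no further.

For design, the structure of switching costs is decisive. When costs add up along a known tree and benefits are concave, ordinary randomization links all the arms, and Proposition~\ref{prop:test} gives the model's full empirical content. When there are no additive triples, linking all arms within a regular stratum requires knowing the favorite.

\appendix

\section{Alignment, cascades, and forests}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
If \eqref{eq:align} holds, random assignment gives
\[
\E[wY_t]=\sum_z b_z\E[Y\ind{D=t}\mid Z=z],\qquad
\E[w]=\sum_z b_zP(D=t\mid Z=z),
\]
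and a similar formula gives \(\E[wY_s]\).

Conversely, suppose the effect is identified. Take a finite list of distinct profiles in \(\M^\circ\), with types \(R_j\) and weights \(w_j\), that represents every type and has some \(w_j>0\). Give them equal probabilities. Let \(v\) satisfy \(\sum_jv_j\ind{R_j(z)=t}=0\) for all \(z\). Set \(Y_d=0\) for \(d\ne t\), and let \(Y_t\) be Bernoulli with mean \(1/2+\epsilon v_j\) at the \(j\)th profile, for small \(\epsilon\). The observable law does not depend on \(\epsilon\), while
\[
\tau_w(t,s)=\frac12+\epsilon\,\frac{\sum_jw_jv_j}{\sum_jw_j}.
\]
Thus \((w_j)\) is orthogonal to every such \(v\). It therefore lies in the span of the vectors \((\ind{R_j(z)=t})_j\), that is, \(w_j=b(A_t(R_j))\) for some \(b\). Any two profiles can be included in the list, so \(w\) depends only on the type, and one \(b\) works on all of \(\M^\circ\). Exchanging \(t\) and \(s\) gives \(c\).
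\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
(i) Suppose \(B\) has distinct coordinates and two different pairs \(\{d,d'\}\) and \(\{u,u'\}\) tie at the same \(\theta>0\). Then \(\theta(B_{d'}-B_d)=\gamma\) and \(\theta(B_{u'}-B_u)=\gamma'\), where \(\gamma,\gamma'\) are nonzero differences of entries of \(C\). Hence \(\gamma'(B_{d'}-B_d)=\gamma(B_{u'}-B_u)\). This defines a proper hyperplane because \(e_{d'}-e_d\) and \(e_{u'}-e_u\) are linearly independent. The nongeneric \(B\) thus lie in finitely many hyperplanes.

Let \(B\) be generic. At \((B,C/\theta)\), the subject maximizes \(\theta B_d-C_{zd}\). Her type is \(I\) for small \(\theta\) and constant for large \(\theta\), and it changes at finitely many values of \(\theta\). At each of them only one pair \(\{d,d'\}\) ties, say with \(B_d<B_{d'}\). Every assignment whose maximizer changes there passes from \(d\) to \(d'\), so the change is a move.

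(ii) Label the arms \(1,\ldots,K\) by increasing rank, and set \(B_d=d\). Arm \(K\) is never left, so the cascade ends at the constant \(K\). Suppose assignment \(z\) visits the treatments \(z=d_0<d_1<\cdots<d_m=K\), reaching \(d_i\) in move number \(k_i\). Set
\[
C_{zd_j}=\sum_{i=1}^{j}k_i(d_i-d_{i-1})\qquad(0\le j\le m),
\]
and set \(C_{zd}=C_{zK}+1\) for every other \(d\). Let \(\M=\{(B',\kappa C):B'\in N,\ \kappa>0\}\) for a small open neighborhood \(N\) of \(B\). This model is regular.

Fix \(B'\in N\). If move \(k\) goes from \(d\) to \(d'\), put \(\theta^k=k(d'-d)/(B'_{d'}-B'_d)\). For small \(N\), the coordinates of \(B'\) are increasing and \(0<\theta^1<\theta^2<\cdots\). Under assignment \(z\), every unvisited treatment is strictly worse than \(K\). Moreover, \(d_i\) is strictly better than \(d_{i-1}\) when \(\theta>\theta^{k_i}\) and strictly worse when \(\theta<\theta^{k_i}\). So \((B',C/\theta)\) has a tie at each \(\theta^k\), and its types on the intervening intervals are exactly those of the cascade.
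\end{proof}

We use the following notation in the remaining proofs. Fix \((B,C)\) with \(B\) generic and favorite \(f\). For \(z\ne f\), define the \emph{exit time}
\begin{equation}\label{eq:exit}
\theta_z=\min_{d:\,B_d>B_z}\frac{C_{zd}}{B_d-B_z},
\end{equation}
and let \(p(z)\) be the minimizer, which is unique by genericity. Put \(\theta_f=\infty\). Away from ties, the subject complies with \(z\) exactly when \(\theta<\theta_z\). The move at \(\theta_z\) goes from \(z\) to \(p(z)\) and carries assignment \(z\). Exit times are distinct because each move has only one origin.

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
By regularity and Lemma~\ref{lem:cascade}, \(\M\) contains a profile with generic \(B\), and its cascade lies in \(\Rs(\M)\). Fix any such profile. Let \(\{t,s\}\) be an edge of \(G(\M)\) with \(\theta_t<\theta_s\). Its weight is positive just before \(\theta_t\) and zero just after. By \eqref{eq:key}, \(p(t)=s\). Therefore
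\begin{equation}\label{eq:parent}
\text{every edge of \(G(\M)\) has the form \(\{z,p(z)\}\) with \(\theta_z<\theta_{p(z)}\).}
\end{equation}
Iterating \(p\) raises the benefit and ends at \(f\). The \(K-1\) pairs \(\{z,p(z)\}\) thus form a tree, and \(G(\M)\) is a forest.

Let \(\{x,y\}\) and \(\{y,z\}\) be distinct edges with \(\sigma_{yz}\ge0\). Then \(B_z>B_y\), so \eqref{eq:parent} gives \(p(y)=z\). Since \(p(y)\ne x\), it also gives \(p(x)=y\) and \(\theta_x<\theta_y\). Hence \(\sigma_{xy}=1/\theta_x>1/\theta_y=\sigma_{yz}\). This proves concavity for generic \(B\).

If any profile in \(\M\) violated \eqref{eq:concave}, a small increase in \(B_z\) would give \(\sigma_{yz}>0\) and \(\sigma_{xy}<\sigma_{yz}\). A further small perturbation would make \(B\) generic while preserving both inequalities and membership in \(\M\), a contradiction.
\end{proof}

\section{Tree models}

We will construct concave profiles as follows. Given costs, root \(T\) at some vertex. To each other vertex \(x\), attach a number \(g_x>0\), with these numbers strictly increasing along every path away from the root. Choose benefits so that \(\sigma_{xy}=g_x\) when \(y\) is the parent of \(x\). A step has nonnegative gain only if it points toward the root, so \eqref{eq:concave} holds.

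\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Rescaling costs preserves additivity and concavity. Condition \eqref{eq:concave} says that \(\sigma_{yz}<0\) or \(\sigma_{xy}>\sigma_{yz}\), which is an open condition on \(B\). So \(\M_T\) is regular.

\textit{Step 1 (types).} Call a step \(y\to y'\) along an edge \emph{profitable} if \(\sigma_{yy'}>1\). Let \(U\) be the set of vertices with no profitable outgoing step. It contains every favorite. If \(y\to y'\) is profitable, repeated use of \eqref{eq:concave} shows that every step toward \(y'\) on \(y\)'s side of the edge is profitable. Hence \(U\) lies on the side of \(y'\). Two facts follow. First, no vertex outside \(U\) lies between two vertices of \(U\), so \(U\) is connected. Second, the profitable steps are exactly the steps from vertices outside \(U\) toward \(U\).

By additivity, \(B_d-C_{zd}-B_z\) is the sum of \(C_{yy'}(\sigma_{yy'}-1)\) over the steps from \(z\) to \(d\). All steps from \(z\) to \(\pi_U(z)\) are profitable. A profitable step on any path from \(z\) separates \(z\) from \(U\), so it is one of those steps. Thus \(\pi_U(z)\) solves \eqref{eq:choice}, uniquely if no step has \(\sigma=1\).

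Conversely, given a nonempty connected \(U\), root \(T\) in \(U\) and give every step unit cost. For a vertex \(x\) at depth \(h\ge1\), take \(g_x=h/K\) if \(x\in U\) and \(g_x=1+h\) otherwise. The resulting profile lies in \(\M_T^\circ\) and has type \(\pi_U\).

\textit{Step 2 (the Wald ratio).} Let \(\{t,s\}\) be an edge. If \(t,s\in U\), the subject is a complier. Otherwise \(U\) lies on one side of the edge, and \(\pi_U(t)=\pi_U(s)\). The numerator of \eqref{eq:wald} is therefore \(\E[(Y_t-Y_s)\ind{t,s\in U}]\), and the denominator is \(P(t,s\in U)\).

\textit{Step 3 (no other effect).} Suppose \(\tau_w(t,s)\) is identified, and write \(w(U)\) for \(w(\pi_U)\). By \eqref{eq:align}, \(w(U)=0\) unless \(t,s\in U\). Let \(N[t]\) consist of \(t\) and its neighbors. For \(t\in U\), the basin of \(t\) consists of \(t\) and the components of \(T-t\) that miss \(U\). It is unchanged when \(U\) is replaced by the connected set \(U\cap N[t]\). Hence \(w(U)=w(U\cap N[t])\), and likewise for \(s\).

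If \(t\) and \(s\) are not neighbors, this forces \(w\equiv0\), which is not a group. If they are neighbors, applying both reductions gives \(w(U)=w(\{t,s\})\) whenever \(t,s\in U\). Then \(w\) is a multiple of the complier indicator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Fix \(z\ne d\), and let \(L\) be the sum of the step costs from \(z\) to \(d\). The triangle inequality gives \(C_{zd}\le L\). Root \(T\) at \(d\), and take \(g_x=1+\epsilon h\) for vertices at depth \(h\). Perturb the benefits slightly, so that they are generic and the profile is still concave. It lies in \(\M\).

Let \(y\) be the parent of \(z\). Since \(\{z,y\}\) is an edge of \(G(\M)\) and \(B_y>B_z\), \eqref{eq:parent} gives \(p(z)=y\). By \eqref{eq:exit}, \(\sigma_{zy}\ge(B_d-B_z)/C_{zd}\). As \(\epsilon\) and the perturbation vanish, this becomes \(1\ge L/C_{zd}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
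For neighbors \(t,s\), every subject either is a complier or has \(R(t)=R(s)\). This gives necessity.

For sufficiency, note two consequences of the equalities in \eqref{eq:test}. First, for \(z\ne t\), the measure \(P_{zt}\) depends on \(z\) only through its component in \(T-t\). Second, for neighbors \(t,s\), the nonnegative measures \(P_{tt}-P_{st}\) and \(P_{ss}-P_{ts}\) have the same total mass \(m_{ts}\).

Root \(T\) at any vertex \(r\). We generate a random connected set \(U\) together with outcomes. Draw the vertex \(d\) of \(U\) nearest to \(r\), and its outcome \(Y_d\), from the law \((P_{rd})_{d\in\K}\). Whenever a vertex \(t\) enters \(U\) with outcome \(y\), add each child \(s\) independently with probability \(1-(dP_{st}/dP_{tt})(y)\). If \(s\) is added, draw \(Y_s\) from \((P_{ss}-P_{ts})/m_{ts}\), or set \(Y_s=0\) if \(m_{ts}=0\). Set all remaining outcomes to zero, and give the subject a profile of type \(\pi_U\).

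We claim that \(P(t\in U,\,Y_t\in\cdot)=P_{tt}\) for every \(t\). This holds at \(r\). Suppose it holds at \(t\), and let \(s\) be a child. The event that \(s\) is drawn first contributes \(P_{rs}=P_{ts}\). The event that \(s\) is added from \(t\) has probability \(m_{ts}\) and contributes \(P_{ss}-P_{ts}\). The claim follows by induction, and it shows that the outcomes are integrable.

Finally, let \(z\ne t\), and let \(n\) be the neighbor of \(t\) toward \(z\). Then \(\pi_U(z)=t\) exactly when \(t\in U\) and \(n\notin U\). If \(n\) is a child of \(t\), the measure of \(Y_t\) on this event is \(P_{nt}=P_{zt}\). If \(n\) is the parent, the event is that \(t\) is drawn first, and the measure is \(P_{rt}=P_{zt}\). Every observable measure is thus reproduced.
\end{proof}

\section{Counting margins and the common favorite}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textit{Step 1 (upper bound).} Take a cascade in \(\Rs(\M)\), and label the arms by increasing rank. Let \(\{u,v\}\), with \(u<v\), be an edge of \(H=H(\M)\). Its weight is positive at \(I\). It is zero at the final type, where one of the two basins is empty. By \eqref{eq:key}, some assignment moves directly from \(u\) to \(v\).

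An assignment passes from \(\{1,\ldots,r\}\) to \(\{r+1,\ldots,K\}\) at most once, and only assignments \(1,\ldots,r\) can do so. Hence at most \(r\) edges satisfy \(u\le r<v\). Define
\[
\ell(u,v)=\sum_{r=u}^{v-1}\frac1{\sqrt{2r}}\ \ge\ \frac{v-u}{\sqrt{2v}}.
\]
The sum of \(\ell\) over the edges is at most \(\sum_{r=1}^{K-1}\sqrt{r/2}\). For fixed \(v\),
\[
\sum_{u<v}\bigl(1-\ell(u,v)\bigr)_+\le\sum_{g\ge1}\Bigl(1-\frac g{\sqrt{2v}}\Bigr)_+
\le\int_0^{\sqrt{2v}}\Bigl(1-\frac x{\sqrt{2v}}\Bigr)dx=\sqrt{v/2}.
\]
Since \(1\le\ell+(1-\ell)_+\), the number of edges is at most
\[
\sqrt2\,\sum_{r=1}^{K-1}\frac{\sqrt r+\sqrt{r+1}}2
\le\sqrt2\int_1^K\sqrt x\,dx<\frac{2\sqrt2}3K^{3/2},
\]
where the first inequality uses concavity of the square root.

\textit{Step 2 (a cascade).} Put \(L_1=1\). For \(t\ge2\), let \(L_t\) be the largest integer \(L\) with \(L(L+3)/2\le t\). Starting from \(I\), perform stages \(t=1,\ldots,K-1\). Let \(Q_t\) be the set of assignments carried by the last move of stage \(t-1\), with \(Q_1=\varnothing\). Stage \(t\) has two parts.
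\begin{enumerate}
\item For each \(g=2,\ldots,\min\{L_t,K-t\}\), move one member of \(Q_t\setminus\{1\}\) from \(t\) to \(t+g\), using a different member each time. Call these \emph{long} moves.
\item Move the whole remaining basin of \(t\) to \(t+1\). Call this the \emph{short} move.
\end{enumerate}
The short move of stage \(t\) carries assignments \(1\) and \(t\), and every assignment that reached \(t\) by a long move.

We check that \(Q_t\) is large enough. At the start of stage \(t\ge2\), each of the assignments \(1,\ldots,t-1\) either belongs to \(Q_t\) or last made a long move from some \(u<t\) to some \(v\ge t\). There are at most \(g\) such moves of length \(g\), and \(g\le L_u\le L_t\). Therefore
\[
|Q_t|\ge t-1-\sum_{g=2}^{L_t}g=t-\frac{L_t(L_t+1)}2\ge L_t.
\]
So the long moves are feasible, and we obtain a cascade ending at the constant \(K\). By Lemma~\ref{lem:cascade}, it is the set of types of a regular model.

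\textit{Step 3 (alignment).} For a move from \(t\) to \(s\), let \(w\) equal one on the types before the move and zero on the types after it. We exhibit \(b\) and \(c\) satisfying \eqref{eq:align}.

For a short move, take \(b=e_t\) and \(c=e_s-e_1\). Assignment \(t\) is in the basin of \(t\) exactly until this move, so \(b(A_t)=w\). Assignment \(1\) enters the basin of \(s\) at this move and leaves it, if ever, together with \(s\). So \(c(A_s)=w\).

For a long move carrying \(x\), take \(b=e_t-e_1+e_x\) and \(c=e_s-e_x\). Assignments \(1\) and \(x\) enter the basin of \(t\) together. Then \(x\) leaves at this move, and later \(1\) and \(t\) leave together. So \(b(A_t)=w\). Assignment \(x\) enters the basin of \(s\) at this move. Since \(x\notin Q_s\), it leaves, if ever, together with \(s\). So \(c(A_s)=w\).

\textit{Step 4 (counting).} Distinct moves use distinct pairs, so \(H\) has at least \(\sum_{t=1}^{K-1}\min\{L_t,K-t\}\) edges. We have \(\sqrt{2t}-3\le L_t\le\sqrt{2K}\). The minimum differs from \(L_t\) for at most \(\sqrt{2K}\) values of \(t\), each time by at most \(\sqrt{2K}\). The sum is therefore at least
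\[
\sum_{t=1}^{K-1}\sqrt{2t}-5K=\frac{2\sqrt2}3K^{3/2}-O(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:quadratic}]
Let \(m=\lfloor K/3\rfloor\), and assume \(m\ge2\), since otherwise there is nothing to prove. Among the arms above \(m\), choose disjoint pairs \((u_j,v_j)\) indexed by residues modulo \(m\). For each \(t<s\le m\), put \(j=t+s\bmod m\) and form the following cascade. Move \(u_k\) to \(v_k\) for every \(k\). Move \(\{u_j,v_j\}\) to \(t\). Move \(v_j\) to \(s\), and call the resulting type \(R_{ts}\). Then move each remaining basin, as a whole, to \(s\). All moves are upward if the \(u_k\) rank lowest, the \(v_k\) next, and \(s\) highest.

Let \(\M\) be the union of the regular models of these cascades. It is regular. For \(t<s\le m\) with residue \(j\), take \(b=-c=e_{u_j}-e_{v_j}\). Then \(b(A_t(R))\) and \(c(A_s(R))\) vanish unless \(R(u_j)\ne R(v_j)\) and one of these treatments is \(t\) or \(s\). That requires \(R=R_{t's'}\) for a pair \(\{t',s'\}\) with residue \(j\) that meets \(\{t,s\}\). Distinct pairs with the same residue are disjoint, so \(R=R_{ts}\). At that type both expressions equal one, and Lemma~\ref{lem:align} applies.
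\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:favorite}]
Take a profile in \(\M\) with generic \(B\) and favorite \(f\). For \(y\ne f\), the move at \(\theta_y\) carries assignment \(y\) alone. Indeed, any other assignment \(x\) in that move would be indifferent between \(y\) and \(p(y)\) at \(\theta_y\), giving
\[
C_{x,p(y)}-C_{xy}=\theta_y(B_{p(y)}-B_y)=C_{y,p(y)}.
\]
Positivity of costs forces \(x\ne p(y)\), so this would be an additive triple.

Let \(\{t,s\}\) be an edge of \(H(\M)\) with \(B_t<B_s\). In \eqref{eq:align}, \(b_t=c_s=w(I)>0\). If \(s\ne f\), the move at \(\theta_s\) lowers \(w\) by \(c_s\). Then \eqref{eq:key} gives \(p(s)=t\), contradicting \(B_t<B_s\). Hence \(s=f\). The move at \(\theta_t\) lowers \(w\) by \(b_t\), so \(p(t)=f\). No move leaves \(f\), so \(R(t)\in\{t,f\}\) throughout the cascade.

Any favorite of any profile in \(\M\) is the unique favorite of a nearby generic profile with the same costs. This proves (i).

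If \(H(\M)\) is connected, it has at least two edges. By (i), all profiles then have the same unique favorite \(f\), and \(H(\M)\) is the star centered at \(f\). We have shown that \(R(z)\in\{z,f\}\) for all \(z\) at tie-free profiles with generic \(B\). Small perturbations do not change the type of a tie-free profile, so the same holds on all of \(\Rs(\M)\). Conversely, types with \(R(z)\in\{z,f\}\) for all \(z\) are maps \(\pi_U\) for this star. Formula \eqref{eq:wald} then identifies the LATE on each of its edges.
\end{proof}

\end{document}
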